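# The Exchange Rate Between Shifted Public Data and Private Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private algorithms that use public data are often required to work when that data comes from a shifted distribution. We determine how much such data can be worth. Take any estimator of a $d$-dimensional parameter that is accurate given $m$ samples from every distribution within constant total variation distance of the true one. We give a polynomial-time, black-box transformation into an approximately differentially private estimator that uses no public data and, for constant $\varepsilon$, takes $\widetilde O(md^{1/4}+\sqrt{md})$ private samples. We prove that this is optimal up to logarithmic factors. Subsample-and-aggregate takes about $m\sqrt d$ samples. Under pure differential privacy, in any metric space with a finite cover $\mathcal H$, we show that the worst-case cost is $\Theta(m\sqrt k+k)$ for $k=\ln(2|\mathcal H|)/\varepsilon$, where subsample-and-aggregate takes $mk$ samples. Both upper bounds rest on a de Finetti-type lemma, which says when data-dependent deletions look like distribution shift.

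## 1 Introduction

Estimation under differential privacy (DP) [DMNS06] can take far more data than estimation without it. One remedy is to hand part of the work to a public dataset. Public data is seldom representative, since it comes from another source or from people who chose to give up their privacy. A useful algorithm should therefore tolerate a shift between the public and the private distributions.

Bie, Kamath, and Singhal [BKS22] began the study of estimation in this setting. They showed that $d+1$ public samples give a coarse estimate of a $d$-dimensional Gaussian, even when they come from another Gaussian that is far away in total variation (TV) distance. They asked, more broadly, when a little public data can substantially lower the cost of privacy. We study a version of this question that covers all estimation problems at once:

> *How many private samples does it take to do the work of $m$ shifted public samples?*

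The classical answer is subsample-and-aggregate [NRS07], which runs the estimator on disjoint blocks of $m$ private samples and combines the results privately. For Euclidean error it takes about $\sqrt d/\varepsilon$ blocks, and this is optimal for arbitrary estimators (Remark 6.4). We show that tolerance to shift changes the answer. For constant $\varepsilon$ and $m\ge\sqrt d$, a shifted public sample is worth at most about $d^{1/4}$ private ones, and for some problems it is worth that many.

### 1.1 Results

Let $f$ be a possibly randomized map from $\mathcal X^m$ to a metric space $(\mathcal Y,\mathrm{dist})$.

**Definition 1.1.** Let $0<\gamma<1$. The estimator $f$ is *$(\alpha,\gamma)$-shift-tolerant* at $(P,\theta)$ if
$$\Pr_{\widetilde X\sim Q^m}\big[\mathrm{dist}(f(\widetilde X),\theta)>\alpha\big]\le 0.01$$
for every $Q$ with $\mathrm{d_{TV}}(P,Q)\le\gamma$. It is *$(\alpha,\gamma)$-selection-tolerant* if this holds for every $Q$ with $Q\le P/(1-\gamma)$.

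The second requirement is weaker. It allows no outliers, and only lets up to a $\gamma$ fraction of the population withhold its data. Both requirements concern i.i.d. samples and constant success probability.

**Euclidean estimation.** Our main result is the following transformation.

**Theorem 1.2.** *Let $f:\mathcal X^m\to\mathbb R^d$, $\alpha>0$, $\beta,\gamma,\delta\in(0,1)$, and $0<\varepsilon\le1$. There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm $\mathcal M$, with oracle access to $f$, that takes*
$$n=O\left(\frac{md^{1/4}}{\varepsilon}+\frac{\sqrt{md}}{\gamma\varepsilon}\right)\cdot\mathrm{polylog}\left(m,d,\frac1\beta,\frac1\gamma,\frac1\delta\right)$$
*private samples and no public samples, with the following guarantee. If $f$ is $(\alpha,\gamma)$-shift-tolerant at $(P,\theta)$ in the Euclidean norm and $X\sim P^n$, then $\|\mathcal M(X)-\theta\|_2\le2\alpha$ with probability at least $1-\beta$. If $f$ is only selection-tolerant, the same holds with the first term multiplied by $\gamma^{-2}$.*

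Privacy holds for every $f$ and every dataset, and no bound on $\|\theta\|_2$ is needed. Theorem 5.6 covers general norms. The next result shows that the fourth root is necessary, even with unlimited computation.

**Theorem 1.3.** *Fix $C\ge1$. For all sufficiently large $m$, all $d$, all $\varepsilon\le1$, and all $\delta\le\varepsilon/\sqrt d$, there is a class of distributions with parameters $\theta(P)\in\mathbb R^d$, and an $\alpha>0$, such that:*

1. *some $m$-sample estimator is $(\alpha,1/3)$-shift-tolerant at every $(P,\theta(P))$;*
2. *every $(\varepsilon,\delta)$-DP algorithm that has error at most $C\alpha$ with probability $0.9$ on this class needs*
$$n=\Omega\left(\frac{md^{1/4}}{\sqrt\varepsilon}+\frac{\sqrt{d\min\{m,d\}}}{\varepsilon}\right).$$

For constant $\varepsilon$, constant $\gamma\le1/3$, and inverse-polynomial $\delta\le\varepsilon/\sqrt d$, the two theorems match up to logarithmic factors for all $m$ and $d$.

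**General metric spaces.** Under pure DP, subsample-and-aggregate selects from a finite cover $\mathcal H$ using about $k=\ln(2|\mathcal H|)/\varepsilon$ blocks. Shift tolerance again replaces the number of blocks by its square root.

**Theorem 1.4.** *Let $\mathcal H\subseteq\mathcal Y$ be finite and $\varepsilon\le1$. There is a (computationally inefficient) $\varepsilon$-DP algorithm that takes*
$$n=O\big(m\sqrt k+k/\gamma^2\big)$$
*samples from $P$, with the following guarantee. If $f$ is $(\alpha,\gamma)$-shift-tolerant at $(P,\theta)$ and $\mathrm{dist}(\theta,\mathcal H)\le\alpha$, then the output is within $3\alpha$ of $\theta$ with probability at least $0.9$.*

**Theorem 1.5.** *For all sufficiently large $m$, all $\varepsilon\le1$, and every finite $\mathcal H$ with $|\mathcal H|\ge2$, there is a class with parameters in $\mathcal H$ that has an exact $m$-sample estimator tolerating shift $1/3$, on which every $\varepsilon$-DP algorithm that is correct with probability $0.9$ needs $\Omega(m\sqrt k+k)$ samples.*

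**Consequences.**

1. *Removing public data.* Suppose an algorithm uses its public data only to compute a shift-tolerant estimate $f(\widetilde X)$, and its private stage succeeds from any point within $2\alpha$ of $\theta$. Running Theorem 1.2 on a separate part of the private data removes the public data.
2. *Testing.* Suppose $m$ samples distinguish the $\gamma$-neighbourhoods of two classes of distributions. Then $O(m/\sqrt\varepsilon+1/(\gamma^2\varepsilon))$ samples distinguish the classes under $\varepsilon$-DP. The standard reduction gives $O(m/\varepsilon)$.
3. *Property estimation.* Suppose $d$ properties are $1$-Lipschitz in TV distance, and $m$ samples estimate all of them to error $\alpha$ for every distribution. The estimator is then automatically $(2\alpha,\alpha)$-shift-tolerant in $\ell_\infty$. By Theorem 5.6, $\widetilde O((md^{1/4}+\sqrt{md}/\alpha)/\varepsilon)$ private samples give error $4\alpha$.

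**What remains open.** In the first term of Theorem 1.2, the optimal dependence on $\varepsilon$ lies between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$, and we do not determine it. We have not optimized the dependence on small $\gamma$ or the logarithmic factors. Our lower bounds are worst-case over problems, and structured classes such as Gaussians can be cheaper.

### 1.2 Technical Overview

#### 1.2.1 Upper Bounds

Take a pool of $N$ private records and average a clipped version of $f$ over random subsets of rate $q\approx m/N$. Gaussian noise preserves accuracy if this average has sensitivity about $1/\sqrt d$. One record can move it by $q$, which leads to $N\approx m\sqrt d$. The interaction between two records, however, is at most about $q^2$. If influential records can be removed, we may hope to take $q^2\approx1/\sqrt d$, that is, $N\approx md^{1/4}$. There are two obstacles.

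**Removal must be private.** Removing one record changes the influence of the others, and such changes can cascade. We define a *load* for each record that counts both its influence and its interactions. A record's effect on everyone else's loads is then a small fraction of its own load. We accumulate loads in noisy counters and retire a record when its counter reaches a budget. The noise hides each record from the entire retirement history of the others.

**Removal must look like a shift.** The retired set depends on the data, so the survivors are not i.i.d. and $f$ has no guarantee on them. We prove that $m$ survivors are close to a mixture of i.i.d. samples whenever the two halves of the pool share much less than $(N/m)^2$ nats of information. We then show that each half can predict its own loads without seeing the other, up to an error made of interactions. The shared information is therefore about $q^2d$. This is below $1/q^2$ at the same threshold, $q\approx d^{-1/4}$.

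#### 1.2.2 Lower Bounds

We split each clue about $\theta$ into two secret shares, and give each record one of about $m^2$ shares. By the birthday paradox, $m$ samples reveal a clue, while $n$ samples reveal only about $(n/m)^2$ clues. A private algorithm needs about $\sqrt d/\varepsilon$ of them. A shifted distribution could contain forged shares, so each record also carries information that checks all shares without revealing their values.

### 1.3 Related Work

Following [BKS22], Ben-David et al. [BBCKS23] related distribution learning with public data to sample compression, including under shift. Limits on the value of public data are known for classification [ABM19], for mean estimation and optimization [LLHR24], and for Gaussian problems under shift [STU25]. Afzali et al. [AAB+26] showed that every learnable distribution class is learnable under approximate DP.

Black-box privatization starts with [NRS07]. Recent work treats scalar statistics [LRSS25, SS26, BLMS26] and high-dimensional functions [AAS26]. The score in Section 4 is a version of the shifted inverse mechanism [FDY22, LRSS25]. To our knowledge, the cost of privatizing shift-tolerant estimators has not been determined before.

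The reductions from robustness to privacy in [AUZ23, HKMN23] need robustness to an adversary who sees the sample. If that adversary can corrupt a constant fraction, privacy has an additive cost of order $k$. Theorem 1.5 shows that this fails for shift tolerance. Blanc et al. [BLMT22] and Blanc and Valiant [BV25] relate the two kinds of adversary through subsampling, at a polynomial cost in $m$. Our Lemma 3.1 follows [BV25] in using the conditioning argument of correlation rounding [RT12]. It gives a quadratic trade-off that our lower bounds show to be tight.

Section 5 uses several known ideas: the average stability of bagging [SBW24], down-weighting influential records in private U-statistics [CLPS24], individual privacy budgets [FZ21], joint DP [KPRU14], and tree-based counters [DNPR10, CSS11]. Section 6 uses information checking for secret shares [RB89] and fingerprinting [BUV14] in its score form [CWZ23].

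## 2 Preliminaries

### 2.1 Notation

All spaces are standard Borel. We write $\mathcal L(\cdot)$ for a law, $\mathrm{KL}$ for relative entropy in nats, and $I$ for mutual information. A *random $m$-tuple from $V$* is a uniformly random ordered tuple of $m$ distinct elements of $V$. For a tuple $R$ of indices, $x_R$ lists the corresponding records. We say that $f$ *errs* if its output is farther than $\alpha$ from $\theta$. Running time counts real arithmetic operations, Gaussian draws, and evaluations of $f$ and of the norm.

### 2.2 Functions of Random Subsets

Let $q\le1/2$, and let $S\subseteq[N]$ contain each index independently with probability $q$. For $g:2^{[N]}\to\mathbb R^d$, define
$$\partial_jg(S)=g(S\cup\{j\})-g(S\setminus\{j\}),\qquad \partial_U=\prod_{j\in U}\partial_j,\qquad \Delta_U=q^{|U|}\,\mathbb E[\partial_Ug(S)].$$
The $q$-biased Fourier coefficient of $g$ at $U$ is $((1-q)/q)^{|U|/2}\Delta_U$; see [O'D14, Chapter 8].

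**Fact 2.1.**

1. If $\|g\|_2\le1$ everywhere, then for every $A\subseteq[N]$,
$$\sum_{U\supseteq A}(2q)^{-|U\setminus A|}\|\Delta_U\|_2^2\le(2q)^{2|A|}.$$
2. If each $i$ is instead included with probability $q(1+\chi_i)$, the mean of $g$ is $\sum_U\Delta_U\prod_{i\in U}\chi_i$.
3. The function $S\mapsto g(S\setminus\{i\})$ has coefficient $\Delta_U-\Delta_{U\cup\{i\}}$ at each $U\not\ni i$, and $0$ at each $U\ni i$.
4. Let $S'$ copy each coordinate of $S$ with probability $\lambda q/(1-q)\le1$, and resample it otherwise. Then $\mathbb E\langle g(S),g(S')\rangle=\sum_U\lambda^{|U|}\|\Delta_U\|_2^2$.

Part 1 is Parseval's identity for $\partial_Ag$, which has norm at most $2^{|A|}$. Parts 2 and 3 follow from multilinearity, and part 4 is the formula for noise stability.

### 2.3 Privacy Preliminaries

Two laws $\mu,\nu$ are *$(\varepsilon,\delta)$-close* if $\mu(E)\le e^\varepsilon\nu(E)+\delta$ and $\nu(E)\le e^\varepsilon\mu(E)+\delta$ for every event $E$. An algorithm is $(\varepsilon,\delta)$-DP if its output laws are $(\varepsilon,\delta)$-close on any two datasets that differ in one record. We use post-processing, composition, and group privacy freely.

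**Lemma 2.2 (Known mechanisms).**

1. [MT07] If a score has sensitivity $1$, then choosing $c\in\mathcal H$ with probability proportional to $e^{-\varepsilon\,\mathrm{score}(c)/2}$ is $\varepsilon$-DP.
2. [BNS16] There is a $(1,\delta)$-DP algorithm with the following guarantee. Given at least $C\ln(2/(\beta\delta))$ items from a countable set, $90\%$ of which are equal, it outputs that item with probability $1-\beta$.
3. [BBG18] For $\varepsilon\le1$, running a $(1,\delta)$-DP algorithm on a random $n_0$-tuple from $\lceil2n_0/\varepsilon\rceil$ records is $(\varepsilon,\delta)$-DP.

We also use the following form of adaptive composition for Gaussian noise.

**Lemma 2.3.** *Two processes generate $Z_s=u_s+g_s$ and $Z_s=u_s'+g_s$, respectively, for $s=1,\dots,M$. The $g_s$ are independent standard normals, and $u_s,u'_s$ are functions of $Z_{<s}$ and an independent seed. Let $\varepsilon\le1\le\ell$. Suppose that under the first process,*
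$$\sum_s(u_s-u_s')^2\le v:=\frac{\varepsilon^2}{4\ell}$$
*with probability at least $1-e^{-\ell}$. Then the two laws of $Z$ are $(\varepsilon,4e^{-\ell})$-close.*

*Proof.* Define a third process that uses $u_s$ while the sum through step $s$ is at most $v$, and uses $u'_s$ afterwards. It is within TV distance $e^{-\ell}$ of the first process.

Under either of the second and third processes, the log-likelihood ratio against the other has the form $\sum_s(b_sg_s+b_s^2/2)$. Here the $b_s$ are predictable and $\sum_sb_s^2\le v$ surely. By the exponential martingale bound, this ratio exceeds $v/2+\sqrt{2v\ell}\le\varepsilon$ with probability at most $e^{-\ell}$. Combining the two comparisons gives additive error at most $(1+e)e^{-\ell}$. ∎

## 3 Deletions That Look Like Distribution Shift

In this section each record $X_j$ has a *mark* $\omega_j$, which determines whether it is *kept*. The marks may depend on all the records.

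**Lemma 3.1.** *Let $N\ge32m$ be a multiple of $16$. Let $Y_j=(X_j,\omega_j)$, for $j\in[N]$, be exchangeable, with each record kept with probability at least $1-\eta$. Suppose $[N]$ splits into parts $A_1,A_2$ of size at least $N/4$ such that*
$$\mathrm{KL}\big(\mathcal L(Y_{A_1},Y_{A_2})\,\|\,\mu_1\otimes\mu_2\big)\le J,$$
*where the records are i.i.d. from $P$ under each of $\mu_1,\mu_2$. Assume one of the following.*

- *(a) The estimator $f$ is $(\alpha,\gamma)$-shift-tolerant at $(P,\theta)$. In this case, put $E=\sqrt{2J/N}$.*
- *(b) The estimator $f$ is $(\alpha,\gamma)$-selection-tolerant at $(P,\theta)$, the records are i.i.d. from $P$, and changing any one record leaves the law of the other marks $(\gamma/2,\zeta')$-close. In this case, put $E=4m\zeta'$.*

*Then the probability that fewer than $m$ records are kept, or that $f$ errs on a random $m$-tuple of kept records, is at most*
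$$0.01+\frac{12m\sqrt J}{N}+\frac{4\eta+E}{\gamma}.$$

*Proof.* Let $u=N/4$. By exchangeability, we may assume that $A_1$ is an initial segment.

*Step 1: a nearly independent window.* Let $c_l=I(Y_{l+1};Y_{l+2}\mid Y_1,\dots,Y_l)$. Take $u$ elements from each part and apply the chain rule on both sides. Exchangeability gives
$$J\ge I(Y_{A_1};Y_{A_2})\ge\sum_{0\le i,j<u}c_{i+j}\ge\sum_{l<u}(l+1)c_l.$$
Hence $\sum_{l=u/2}^{u-1}c_l\le2J/u$.

For an index $r$, let $W=(Y_1,\dots,Y_r)$ and $\Pi_W=\mathcal L(Y_{r+1}\mid W)$. Call $(Y_{r+1},\dots,Y_{r+2m})$ the *window*. By the chain rule again,
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(\text{window}\mid W)\,\|\,\Pi_W^{2m}\big)=\sum_{a=1}^{2m-1}\sum_{i=0}^{a-1}c_{r+i}.$$
Average over $u/2\le r<3u/4$. There are at most $2m^2$ terms. Since $2m\le u/4$, each has average at most $(4/u)(2J/u)$. So we can fix an $r$ for which the sum is at most $256m^2J/N^2$. By Pinsker's inequality, the window is within TV distance $12m\sqrt J/N$ of the mixture $\mathbb E[\Pi_W^{2m}]$.

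*Step 2: reduction to the window.* By exchangeability, a random $m$-tuple of kept records is distributed as the first $m$ kept records in cyclic order from position $r+1$. By Markov's inequality, the window contains $m$ kept records except with probability $2\eta$.

It remains to bound, under the mixture, the probability that the window contains $m$ kept records and $f$ errs on the first $m$ of them. Let $P_W$ be the law of the record under $\Pi_W$, and let $Q_W$ be its law conditioned on being kept. Given $W$, and given that $m$ kept records exist, they are i.i.d. from $Q_W$.

*Step 3, case (a).* Relative entropy to a product measure is superadditive, and $W$ is part of $Y_{A_1}$. Therefore
$$J\ge\mathbb E\,\mathrm{KL}\big(\mathcal L(X_{A_2}\mid Y_{A_1})\,\|\,P^{|A_2|}\big)\ge u\,\mathbb E\,\mathrm{KL}(P_W\|P).$$
This gives $\mathbb E\,\mathrm{d_{TV}}(Q_W,P)\le\eta+\sqrt{2J/N}$. Thus $\mathrm{d_{TV}}(Q_W,P)>\gamma$ with probability at most $(\eta+E)/\gamma$. Otherwise, $f$ errs with probability at most $0.01$.

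*Step 3, case (b).* The closeness assumption gives, for every event $F$,
$$\Pr[(W,X_{r+1})\in F]\le e^{\gamma/2}(\mathcal L(W)\otimes P)(F)+\zeta'.$$
So the positive part of $P_W-e^{\gamma/2}P$ has expected mass at most $\zeta'$.

Let $\nu_W\le P_W$ be the sub-probability law of a record on the event that it is kept. Discard further records independently, so that this law becomes $\nu_W'=\min\{\nu_W,e^{\gamma/2}P\}$. This alters the window with probability at most $2m\zeta'$. The mass of $\nu'_W$ is at least $1-\gamma/2$ except with probability $2(\eta+\zeta')/\gamma$. In that case its normalization is at most
$$\frac{e^{\gamma/2}P}{1-\gamma/2}\le\frac{P}{1-\gamma},$$
and $f$ errs with probability at most $0.01$.

In both cases, adding the error terms proves the lemma. ∎

## 4 Estimation in Metric Spaces

As a first application, we show that a subsampled shift-tolerant estimator survives about $(n/m)^2$ adversarial deletions. A union bound would only give $n/m$.

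**Lemma 4.1.** *Let $f$ be $(\alpha,\gamma)$-shift-tolerant at $(P,\theta)$, and let $\tau\ge1$ be an integer. Let $n\ge C(m\sqrt\tau+\tau/\gamma^2)$ be a multiple of $32$, where $C$ is a large constant. With probability at least $0.96$ over $X\sim P^n$, the following holds for every $V\subseteq[n]$ with $|V|\ge n-\tau$: on a random $m$-tuple from $V$, the estimator $f$ errs with probability less than $1/2$.*

*Proof.* Let $V^*=V^*(X)$ maximize the error probability, and let $N=n/2$. Let $Y$ list the records at a random $N$-tuple from $V^*$, so that $Y$ is exchangeable. Write $(a)_N$ for the falling factorial. Summing over all tuples of indices, we get, for every event $F$,
$$\Pr[Y\in F]\le\frac{(n)_N}{(n-\tau)_N}P^N(F)\le\Big(1+\frac{\tau}{N-\tau}\Big)^NP^N(F)\le e^{2\tau}P^N(F).$$
So Lemma 3.1(a) applies with trivial marks, $\eta=0$, and $J=2\tau$. For large $C$, it bounds the expected error probability on $V^*$ by $0.02$. Markov's inequality finishes the proof. ∎

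> **Algorithm 1: Pure DP estimator.** Input: $x\in\mathcal X^n$.
>
> 1. Set $\tau=\lceil2\ln(20|\mathcal H|)/\varepsilon\rceil$.
> 2. Say that $V\subseteq[n]$ *approves* $c\in\mathcal H$ if $\Pr[\mathrm{dist}(f(x_R),c)\le2\alpha]\ge1/2$, where $R$ is a random $m$-tuple from $V$.
> 3. Let $\mathrm{score}(c)$ be the least size of a set $Z\subseteq[n]$ such that every $V\subseteq[n]\setminus Z$ with $|V|\ge n-\tau$ approves $c$.
> 4. Output $c$ with probability proportional to $e^{-\varepsilon\,\mathrm{score}(c)/2}$.

*Proof of Theorem 1.4.* If a set $Z$ works for $x$, and $x'$ differs from $x$ only at $i$, then $Z\cup\{i\}$ works for $x'$. So the score has sensitivity $1$ and the algorithm is $\varepsilon$-DP.

For accuracy, assume the event in Lemma 4.1. A candidate within $\alpha$ of $\theta$ is approved by every $V$ with $|V|\ge n-\tau$, so its score is $0$. A candidate farther than $3\alpha$ is approved by no such $V$, so its score is $\tau+1$. The probability of choosing a candidate of the second kind is at most $|\mathcal H|e^{-\varepsilon\tau/2}\le0.05$. Finally, $\tau=O(k)$. ∎

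## 5 Estimation in Normed Spaces

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, scaled so that $\|v\|_2\le\|v\|$. Let $w\ge\max\{1,\mathbb E\|g\|\}$, where $g\sim\mathcal N(0,\mathbb I)$. Jensen's inequality gives $\|v\|\le2w\|v\|_2$. For the Euclidean norm we may take $w=\sqrt d$. For $\sqrt d\,\|\cdot\|_\infty$ we may take $w=O(\sqrt{d\log(2d)})$.

**Parameters.** Put $\kappa=1$ if $f$ is assumed shift-tolerant, and $\kappa=\gamma$ if it is only assumed selection-tolerant. For a sufficiently large constant $C$, set
$$\ell=\Big\lceil C\ln\frac{2mdw}{\beta\gamma\delta}\Big\rceil,\qquad \zeta=e^{-\ell},\qquad \lambda=\frac{\ell^6}{\kappa^2},\qquad B=\frac1{\ell^2w}.$$
Let $N$ be the least power of two with
$$N\ge\ell^7\Big(\frac{m\sqrt w}{\kappa^2}+\frac{w\sqrt m}{\gamma}\Big),$$
and let $q=32m/N$. Then
$$q\le\frac{32\kappa^2}{\ell^7\sqrt w},\qquad \frac{qw^2}{N}\le\frac{32\gamma^2}{\ell^{14}}.\tag{1}$$
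Since $\ell$ exceeds any constant we need, we also have
$$4q\lambda\le1,\qquad B\ge2\lambda q^2\ge\frac{2q}N,\qquad \log_2N\le\frac\ell4.\tag{2}$$

### 5.1 Technical Lemmata

Fix a pool $x\in\mathcal X^N$ and a map $\varphi$ from $\mathbb R^d$ to the unit ball of $\|\cdot\|$. For $S\subseteq[N]$, let $h(S)=\mathbb E\,\varphi(f(x_R))$, where $R$ is a random $m$-tuple from $S$. Put $h(S)=0$ if $|S|<m$.

For a set $V$ of *active* indices, let $\Delta_U(V)$ denote the coefficients of $S\mapsto h(S\cap V)$ from Section 2.2. The *load* of index $j$ is
$$a_j(V)=\Big(B^2+\sum_{U\ni j}\lambda^{|U|-1}\|\Delta_U(V)\|_2^2\Big)^{1/2}.$$
Let $e_j(V)$ be the part of the sum with $|U|\ge2$. Note that $a_j(V)=B$ for $j\notin V$.

**Lemma 5.1 (Loads).** *For every pool, every $V$, and every $i$:*

1. $\|\Delta_{\{i\}}(V)\|_2\le a_i(V)\le B+2q$.
2. $\sum_j(a_j(V)^2-B^2)\le2q$ *and* $\sum_je_j(V)\le8\lambda q^2$.
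3. $\sum_{j\ne i}\big(a_j(V)-a_j(V\setminus\{i\})\big)^2\le(4\ell/\lambda)\,a_i(V)^2$.

*Proof.* We omit the argument $V$ and use $2q\lambda\le1/2$ throughout. Part 1 follows from Fact 2.1(1) with $A=\{i\}$.

For part 2, take $A=\emptyset$ in that fact. It bounds the two sums by the maximum of $u\lambda^{u-1}(2q)^u$ over integers $u\ge1$ and $u\ge2$, respectively. These maxima are $2q$ and $8\lambda q^2$.

For part 3, define
$$v_j=\sum_{U\supseteq\{i,j\}}\lambda^{|U|-1}\|\Delta_U\|_2^2,\qquad b_j=(a_j^2-v_j)^{1/2}\ge B.$$
Fact 2.1(1) with $A=\{i,j\}$ gives $v_j\le16\lambda q^4$. Together with (2), this implies
$$0\le a_j-b_j\le\frac{v_j}{2B}\le\sqrt{v_j/\lambda}.$$
Both $b_j$ and $a_j(V\setminus\{i\})$ are Euclidean norms of vectors consisting of $B$ and weighted coefficients indexed by the sets $U$ with $j\in U$ and $i\notin U$. By Fact 2.1(3), the squared distance between these vectors is
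$$\sum_{U\ni j,\ U\not\ni i}\lambda^{|U|-1}\|\Delta_{U\cup\{i\}}\|_2^2=v_j/\lambda.$$
So the left side of part 3 is at most $(4/\lambda)\sum_{j\ne i}v_j$. Now
$$\sum_{j\ne i}v_j=\sum_{U\ni i}(|U|-1)\lambda^{|U|-1}\|\Delta_U\|_2^2.$$
The terms with $|U|-1\le\ell$ contribute at most $\ell(a_i^2-B^2)$. By Fact 2.1(1) with $A=\{i\}$, the others contribute at most $\ell2^{-\ell}\cdot4q^2$. By (2), this is at most $\ell B^2$. ∎

### 5.2 Private Averaging

The following algorithm averages $h$ over random subsets while retiring records that have used up their budget. We first analyse it with exact expectations. Section 5.3 implements it in polynomial time.

> **Algorithm 2: $\mathrm{PrivAverage}_\varphi(x)$.** Input: $x\in\mathcal X^N$.
>
> 1. Set $V_1=[N]$, $\sigma_1=B/(2\ell)$, and $\sigma_2=\ell B$.
> 2. For $t=1,\dots,N$:
>    - For every $j\in[N]$ and every dyadic interval $D\subseteq[N]$ ending at $t$, set
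>    $$\omega_{j,D}=\frac1N\sum_{s\in D}a_j(V_s)+\mathcal N(0,\sigma_1^2).$$
>    - The *counter* of $j$ is the sum of $\omega_{j,D}$ over the dyadic decomposition of $\{1,\dots,t\}$.
>    - Obtain $V_{t+1}$ from $V_t$ by *retiring* every $j$ whose counter is at least $3B$.
> 3. Output $\frac1N\sum_{t=1}^N\Delta_\emptyset(V_t)+\mathcal N(0,\sigma_2^2\mathbb I)$.

The mark of $j$ is $\omega_j=(\omega_{j,D})_D$. It determines whether $j\in V_t$, for every $t$. The dyadic intervals form at most $\ell$ levels, and each level partitions $[N]$.

**Lemma 5.2 (Budgets).** *On every input, with probability at least $1-\zeta$, at most $q/B^2$ indices are retired and $\frac1N\sum_ta_j(V_t)\le7B$ for every $j$.*

*Proof.* The noise in a counter has variance at most $\ell\sigma_1^2$. So all counters are always within $B$ of their noiseless values, except with probability $2N^2e^{-2\ell}\le\zeta$. Assume this event.

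Before the last step in which $j$ is active, its noiseless counter is below $4B$. That step adds at most $(B+2q)/N\le2B$, and all later steps together add at most $B$. This proves the second claim.

A retired $j$ has $\frac1N\sum_ta_j(V_t)\ge2B$, and hence $\frac1N\sum_t(a_j(V_t)^2-B^2)\ge3B^2$. The first claim now follows from Lemma 5.1(2). ∎

**Lemma 5.3 (Privacy).** *If two pools differ only at $i$, their laws of $(\omega_j)_{j\ne i}$ are $(\kappa/2,10\zeta)$-close, and their output laws are $(1/2,10\zeta)$-close.*

*Proof.* We compare the run on $x$ with a run started from $V_1=[N]\setminus\{i\}$, which does not depend on $x_i$. Treat the noise in $\omega_i$ as the seed in Lemma 2.3, and reveal the other marks in time order.

Given the same revealed history, the two runs have active sets $V_t$ and $V_t\setminus\{i\}$. Let
$$z_t=\big(a_j(V_t)-a_j(V_t\setminus\{i\})\big)_{j\ne i}.$$
On the event in Lemma 5.2 for the first run, Lemma 5.1(3) gives
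$$\frac1{\sigma_1^2}\sum_D\Big\|\frac1N\sum_{t\in D}z_t\Big\|_2^2\le\frac\ell{\sigma_1^2}\Big(\frac1N\sum_t\|z_t\|_2\Big)^2\le\frac\ell{\sigma_1^2}\cdot\frac{4\ell}\lambda\cdot49B^2=\frac{784\kappa^2}{\ell^2}.$$
This is at most $(\kappa/4)^2/(4\ell)$. So the marks in the two runs are $(\kappa/4,4\zeta)$-close.

By Fact 2.1(3), the noiseless outputs differ by $\frac1N\sum_t\Delta_{\{i\}}(V_t)$. On the same event this has Euclidean norm at most $7B$. Revealing the output therefore adds at most $49/\ell^2$ to the sum above, and the outputs are $(1/4,4\zeta)$-close.

Both claims follow by comparing each of the two pools with the run that omits $i$. ∎

We turn to accuracy. When the pool is i.i.d., the pairs $Y_j=(X_j,\omega_j)$ are exchangeable, because the algorithm treats indices symmetrically. The next lemma bounds the dependence that it creates among them.

**Lemma 5.4 (Shared information).** *If $X\sim P^N$, the relative entropy hypothesis of Lemma 3.1 holds with*
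$$J=\frac{64\ell^3\lambda q^2}{B^2}=\frac{64\ell^{13}q^2w^2}{\kappa^2}.$$

*Proof.* Fix a split $[N]=A_1\cup A_2$. For $j\in[N]$, let $S_j$ contain each other index on $j$'s side independently with probability $2q$, and no index on the opposite side. With $h_V(S)=h(S\cap V)$, define
$$\widetilde\Delta_j(V)=q\,\mathbb E[\partial_jh_V(S_j)],\qquad \widetilde a_j(V)=\big(B^2+\|\widetilde\Delta_j(V)\|_2^2\big)^{1/2}.$$
These quantities depend only on the records and active indices on $j$'s side. Hence running Algorithm 2 on i.i.d. records, with $\widetilde a_j$ in place of $a_j$, gives a product law $\mu_1\otimes\mu_2$ for $(Y_{A_1},Y_{A_2})$.

Apply the chain rule for relative entropy, and then Cauchy–Schwarz on each dyadic level. This gives
$$\mathrm{KL}(\mathcal L(Y)\|\mu_1\otimes\mu_2)\le\frac\ell{2\sigma_1^2}\,\mathbb E\Big[\frac1N\sum_t\sum_j\big(a_j(V_t)-\widetilde a_j(V_t)\big)^2\Big],\tag{3}$$
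where the expectation is over the true run. The true run does not depend on the split. We may therefore choose the split by fair coins and average over it with $X$ and $V_t$ fixed.

Let $\chi_i=1$ if $i$ is on $j$'s side, and $\chi_i=-1$ otherwise. By Fact 2.1(2),
$$\widetilde\Delta_j=\sum_{U\ni j}\Delta_U\prod_{i\in U\setminus\{j\}}\chi_i.$$
The products of signs are orthonormal, so $\mathbb E_\chi\|\widetilde\Delta_j-\Delta_{\{j\}}\|_2^2\le e_j$. The triangle inequality gives
$$(a_j-\widetilde a_j)^2\le\|\widetilde\Delta_j-\Delta_{\{j\}}\|_2^2+e_j.$$
By Lemma 5.1(2), $\mathbb E_\chi\sum_j(a_j-\widetilde a_j)^2\le16\lambda q^2$. So the average of (3) over splits is at most $8\ell\lambda q^2/\sigma_1^2=J/2$. At least half of the splits have both parts of size at least $N/4$, and one of these satisfies the bound $J$. ∎

Let $b\in[0,1]$ be the *bad mass* of a run, defined as follows. With the pool and marks fixed, draw a uniform $t\in[N]$ and a rate-$q$ set $S$. Then $b$ is the probability that $|S\cap V_t|<m$, or that $f$ errs on a random $m$-tuple from $S\cap V_t$.

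**Lemma 5.5 (Accuracy).** *If $f$ has the assumed tolerance at $(P,\theta)$ and $X\sim P^N$, then $\mathbb E[b]\le0.02$.*

*Proof.* Fix $t$, and call $j$ kept if $j\in V_t$. By Lemma 5.2, exchangeability, and (1), we may take
$$\eta=\frac q{B^2N}+\zeta\le\frac{32\gamma^2}{\ell^{10}}+\zeta.$$
By Lemma 5.4 and (1),
$$\frac{m\sqrt J}N=\frac{\ell^{13/2}q^2w}{4\kappa}\le256\,\ell^{-15/2}.$$

Under shift tolerance, $\kappa=1$ and $J/N\le2048q\gamma^2/\ell$, and we apply Lemma 3.1(a). Under selection tolerance, $\kappa=\gamma$, so Lemma 5.3 lets us apply Lemma 3.1(b) with $\zeta'=10\zeta$. For large $C$, the resulting bound is at most $0.015$ in both cases.

We have $|V_t|\ge N/2$ except with probability $2\eta\le0.001$. In that case $|S\cap V_t|$ has mean at least $16m$. By a Chernoff bound, it is below $m$ with probability at most $e^{-7}<0.001$. Given that it is at least $m$, a random $m$-tuple from $S\cap V_t$ is a random $m$-tuple from $V_t$. Adding these bounds and averaging over $t$ proves the lemma. ∎

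### 5.3 The $(\varepsilon,\delta)$-DP Algorithm

The full estimator finds a coarse estimate and then repeatedly shrinks a ball around it. Every block and every pool below consists of fresh records.

> **Algorithm 3: Approximate DP estimator.**
>
> 1. Set $n_0=\ell m+\ell^2N$. Keep a random $n_0$-tuple of the $n=\lceil2n_0/\varepsilon\rceil$ input records.
> 2. Partition $\mathbb R^d$ by a uniformly shifted grid of side $20\alpha d/\beta$. Run $f$ on $\ell$ blocks of $m$ records, and select a cell using Lemma 2.2(2). Let $c$ be its centre, or $0$ if no cell is returned. Set $\rho=40\alpha d^{3/2}w/\beta$.
> 3. Repeat $\ell$ times:
>    - Let $\varphi(y)=(y-c)/(\rho+\alpha)$ if $\|y-c\|\le\rho+\alpha$, and $\varphi(y)=0$ otherwise.
>    - Run $\mathrm{PrivAverage}_\varphi$ on $\ell$ pools, and let $\bar y$ be the mean of the outputs.
>    - Set $c\leftarrow c+(\rho+\alpha)\bar y$, and then $\rho\leftarrow1.2\alpha+\rho/4$.
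> 4. Output $c$.

**Theorem 5.6.** *Algorithm 3 has an $(\varepsilon,\delta)$-DP implementation that runs in time $\mathrm{poly}(n,d)$, where*
$$n=O\left(\frac{\ell^9}\varepsilon\Big(\frac{m\sqrt w}{\kappa^2}+\frac{w\sqrt m}\gamma\Big)\right).$$
*If $f$ has the assumed $(\alpha,\gamma)$-tolerance at $(P,\theta)$ in the norm $\|\cdot\|$, and $X\sim P^n$, then the output is within $2\alpha$ of $\theta$ with probability at least $1-\beta$.*

Theorem 1.2 is the case $w=\sqrt d$.

*Proof.* *Accuracy with exact expectations.* The ball of radius $\alpha$ about $\theta$ lies in a cube of side $2\alpha$. It therefore lies in one grid cell, except with probability $\beta/10$. By Hoeffding's inequality and Lemma 2.2(2), that cell is then selected except with probability $\beta/20$. In this case $\|c-\theta\|\le\rho$ at the end of step 2.

Suppose $\|c-\theta\|\le\rho$ at the start of a round. The pools of this round are independent of $\varphi$. By Lemma 5.5 and Hoeffding's inequality, their average bad mass is at most $0.05$, except with probability $e^{-\Omega(\ell)}$. The output noise in $\bar y$ is distributed as $g/(\ell^{3/2}w)$. Since $\|\cdot\|$ is $2w$-Lipschitz, Gaussian concentration bounds its norm by $0.1$, except with probability $\zeta$.

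Without this noise, the new centre is an average of points in the ball of radius $\rho+\alpha$ about $c$. Outside the bad mass, these points are outputs of $f$ within $\alpha$ of $\theta$. So the new error is at most
$$\alpha+0.05(2\rho+\alpha)+0.1(\rho+\alpha)\le1.2\alpha+\rho/4.$$
After $\ell$ rounds, $\rho\le1.6\alpha+4^{-\ell}\cdot40\alpha d^{3/2}w/\beta\le2\alpha$. For large $C$, the total failure probability is at most $\beta/4$.

*Implementation.* One call to $f$ gives an unbiased estimate of $h(S)$ of Euclidean norm at most $1$. This lets us estimate $\Delta_\emptyset(V)=\mathbb E\,h_V(S)$. By Fact 2.1(4),
$$a_j(V)^2-B^2=q^2\,\mathbb E\langle\partial_jh_V(S),\partial_jh_V(S')\rangle,$$
so four independent calls give a bounded, unbiased estimate of this quantity.

Hence, for any $\xi>0$, we can estimate every load and every mean in a run of Algorithm 2 to error $\xi$, except with probability $\zeta$, using $\mathrm{poly}(N,d,1/\xi)$ calls. Apply Lemma 2.3 with the sampling coins as the seed. The sum of squared differences is at most $\ell N\xi^2/\sigma_1^2+\xi^2/\sigma_2^2$. For a suitable $\xi=1/\mathrm{poly}(N)$, the implemented and exact runs are therefore $(1/N,4\zeta)$-close on every input.

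There are $\ell^2\le N$ runs. By composition, the implemented estimator fails with probability at most $e\beta/4+4\ell^2\zeta\le\beta$.

*Privacy.* By Lemma 5.3 and the closeness just proved, each implemented run is $(1/2+2/N,O(\zeta))$-DP, and hence $(1,\delta)$-DP. Step 2 is also $(1,\delta)$-DP. Each record is used in only one of these computations, so steps 2–4 are $(1,\delta)$-DP together. Lemma 2.2(3) completes the proof. ∎

## 6 Lower Bounds

### 6.1 A Class with Verifiable Shares

Let $K=\lceil c_0m^2\rceil$ for a small constant $c_0>0$. Let $L$ be an integer at least as large as the sample size we wish to rule out, and let $\mathbb F$ be a finite field with $|\mathbb F|>12L$.

For each $v=(b,s)\in[K]\times\{0,1\}$, fix a polynomial $\phi_v$ over $\mathbb F$ of degree at most $L$. The *clue* in bucket $b$ is
$$z_b=\phi_{b,0}(0)+\phi_{b,1}(0).$$
A record from $P_\phi$ is
$$\big(v,\ \phi_v,\ a,\ (\phi_u(a))_{u\in[K]\times\{0,1\}}\big),$$
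where $v$ and $a\in\mathbb F\setminus\{0\}$ are uniform and independent. We say that this record *holds* $v$, and call its last entry its *table*. The sample space consists of all tuples of this type.

**Lemma 6.1.** *For sufficiently large $m$, there is an estimator with the following guarantee. Given $m$ samples from any $Q$ with $\mathrm{d_{TV}}(Q,P_\phi)\le1/3$, it outputs one of $z_1,\dots,z_K$ with probability at least $0.99$.*

*Proof.* Use half of the records as holders and half as verifiers. A verifier *confirms* a holder $(v,\psi)$ if entry $v$ of its table equals $\psi(a)$, where $a$ is the verifier's point. Accept the holders that are confirmed by a majority. If two accepted holders cover both sides of a bucket, output the sum of their constant terms.

Call a holder *honest* if $\psi=\phi_v$. A verifier drawn from $Q$ confirms an honest holder with probability at least $2/3$. It confirms any other holder with probability at most $1/3+L/(|\mathbb F|-1)\le5/12$. By Hoeffding's inequality, exactly the honest holders are accepted, except with probability $me^{-\Omega(m)}$.

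Let $\pi_v=\min\{1,\,2K\cdot Q(\text{honest holder of }v)\}$. The TV bound gives $\sum_v(1-\pi_v)\le2K/3$. So at least $K/5$ buckets have $\pi_{b,0},\pi_{b,1}\ge1/6$. Thin the honest holders in these buckets so that each side has probability exactly $1/(12K)$. The number of pairs covering both sides of such a bucket has mean $\Theta(m^2/K)$ and variance $O(m^2/K+m^3/K^2)$. By Chebyshev's inequality, it is zero with probability $O(K/m^2+1/m)$. Taking $c_0$ small and $m$ large proves the lemma. ∎

Given clues $z=(z_b)$, let $\phi$ be uniformly random subject to having these clues. The next lemma shows that a sample depends on each clue through very few records.

**Lemma 6.2.** *For $n\le L$, a sample from this mixture of the laws $P_\phi^n$ can be generated from $z$ and independent randomness with the following property. With the randomness fixed, changing $z_b$ changes at most $g_b$ records, where the $g_b$ depend only on the randomness. Moreover,*
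$$\sum_bg_b\le n,\qquad \mathbb E\sum_bg_b\le\frac{n^2}{4K},$$
*and $\mathbb E\sum_bg_be^{g_b}=O(n^2/K)$ if $n\le K$.*

*Proof.* Draw the indices $v_1,\dots,v_n$, the points $a_1,\dots,a_n$, and unconstrained uniform polynomials $\psi_v$. Let $\chi(y)=\prod_j(1-y/a_j)$. This polynomial has degree at most $L$, equals $1$ at $0$, and vanishes at every $a_j$.

In bucket $b$, choose a side with the smaller number of holders, and let $g_b$ be that number. Add
$$\big(z_b-\psi_{b,0}(0)-\psi_{b,1}(0)\big)\chi$$
to the polynomial on that side. Whatever the indices and points are, the resulting $\phi$ is uniform subject to the clues. The correction changes no table, so $z_b$ affects only the $g_b$ holders of the chosen side.

The number $g_b$ is at most the product of the two holder counts, which has mean at most $(n/2K)^2$. Also, $\Pr[g_b\ge g]\le(n/2K)^{2g}/(g!)^2$. The stated bounds follow. ∎

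### 6.2 Pure DP

*Proof of Theorem 1.5.* Embed $\mathcal H$ in $\mathbb F$, and take the class of all $P_\phi$ whose clues all equal one element $\theta\in\mathcal H$. Lemma 6.1 gives the tolerant estimator.

Draw $\theta$ uniformly and generate the sample as in Lemma 6.2. With probability at least $0.9$, we have $\sum_bg_b\le G:=\min\{n,3n^2/K\}$. Fix such randomness. The datasets $x(\theta)$ then differ pairwise in at most $G$ records, so group privacy gives
$$\sum_\theta\Pr[\mathcal M(x(\theta))=\theta]\le e^{\varepsilon G}.$$
Success probability $0.9$ therefore requires $e^{\varepsilon G}\ge0.8|\mathcal H|$. Thus $G=\Omega(k)$, which gives $n=\Omega(m\sqrt k+k)$. ∎

### 6.3 Approximate DP

Let $\Xi$ be the law on $[-1,1]^d$ whose coordinates are independent with density $\cos^2(\pi y/2)$.

**Lemma 6.3 (Fingerprinting).** *Let $A>0$, $\varepsilon\le1$, and $\delta\le\varepsilon/\sqrt d$. Draw independent $\xi_0,\dots,\xi_M\sim\Xi$, and set $\mu=40A\xi_0$ and $u_b=\mu+\xi_b$. Suppose a dataset is built from $u_1,\dots,u_M$ and independent randomness. Suppose that changing $u_b$ changes at most $g_b$ records, where $g_b$ depends only on that randomness. If an $(\varepsilon,\delta)$-DP algorithm outputs $\widehat\mu$ with $\|\widehat\mu-\mu\|_2\le A$ with probability at least $0.9$, then*
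$$\mathbb E\sum_{b=1}^Mg_be^{g_b}\ge\frac d{12A\varepsilon}.$$

*Proof.* Let $s_b$ have coordinates $\pi\tan(\pi\xi_{b,i}/2)$. These are independent, with mean $0$ and variance $\pi^2$.

Let $\Psi$ be the projection onto the Euclidean ball of radius $A$. Its divergence equals $d$ inside the ball and is nonnegative outside. The joint density of $(\mu,u_1,\dots,u_M)$ is continuously differentiable and compactly supported. Integrating by parts in $\mu$ gives
$$0.9d\le\mathbb E[\operatorname{div}\Psi(\widehat\mu-\mu)]=\mathbb E\Big\langle\Psi(\widehat\mu-\mu),\ \sum_{b=1}^Ms_b-\frac{s_0}{40A}\Big\rangle.$$
The term with $s_0$ is at most $\pi\sqrt d/40\le0.08d$ in absolute value.

Fix the auxiliary randomness and an index $b\ge1$, and write $g=g_b$. Let $Z=\langle\Psi(\widehat\mu-\mu),s_b\rangle$. Define $Z'$ in the same way, but with $u_b$ replaced by $0$ when building the dataset. In this second experiment, $s_b$ is independent of $(\widehat\mu,\mu)$. Hence the positive and negative parts of $Z'$ have equal means, each at most $\pi A/2$.

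Given all the $\xi$'s, the two output laws are $(g\varepsilon,ge^g\delta)$-close, and $|Z|,|Z'|\le A\|s_b\|_2$. Comparing positive and negative parts separately,
$$\mathbb E Z\le\pi A\sinh(g\varepsilon)+2ge^g\delta\cdot\pi A\sqrt d\le3\pi A\varepsilon\,ge^g.$$
Summing over $b$ and averaging over the auxiliary randomness proves the lemma. ∎

*Proof of Theorem 1.3.* We give two classes and use whichever has the larger lower bound.

*First class.* Let $\alpha=3\sqrt d$ and $A=C\alpha+2\sqrt d$. Embed the integer points of $[-40A-2,40A+2]^d$ in $\mathbb F$. Take all $P_\phi$ whose clues are such points with pairwise distances at most $\alpha$, and set $\theta(P_\phi)=z_1$. Lemma 6.1 gives an $(\alpha,1/3)$-shift-tolerant estimator.

In Lemma 6.3, take $M=K$, let $z_b$ be the nearest integer point to $u_b$, and build the dataset by Lemma 6.2. Every $z_b$ is within $1.5\sqrt d$ of $\mu$. So the distribution belongs to the class, and an output within $C\alpha$ of $z_1$ is within $A$ of $\mu$. Therefore either $n>K$ or $n^2/K=\Omega(\sqrt d/\varepsilon)$. That is,
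$$n=\Omega\big(\min\{m^2,\ md^{1/4}/\sqrt\varepsilon\}\big).\tag{4}$$

*Second class.* Take the laws of $\theta+\xi$, for $\theta\in\mathbb R^d$ and $\xi\sim\Xi$. A sample from a distribution within TV distance $1/3$ can be coupled with a true sample so that, for large $m$, at least $0.6m$ records agree with probability $0.999$. Also with probability $0.999$, the $d\times m$ matrix of true noise vectors has operator norm at most $\Gamma=O(\sqrt d+\sqrt m)$ [Ver18, Theorem 4.4.5].

Given records $y_1,\dots,y_m$, output any $\widehat\theta$ for which some $\lceil0.6m\rceil$ of the vectors $y_j-\widehat\theta$ form a matrix of operator norm at most $\Gamma$. On the two events above, $\theta$ is such a point. The index sets for $\theta$ and $\widehat\theta$ share at least $0.2m$ records, and the mean of these is within $\Gamma/\sqrt{0.2m}$ of both points. So this estimator is $(\alpha,1/3)$-shift-tolerant with $\alpha=O(\sqrt{d/\min\{m,d\}})$.

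Lemma 6.3 with $M=n$, $g_b=1$, and $A=C\alpha$ gives
$$n=\Omega\big(\sqrt{d\min\{m,d\}}/\varepsilon\big).\tag{5}$$

If the minimum in (4) is $m^2$, then $md^{1/4}/\sqrt\varepsilon\le\sqrt d/\varepsilon$, which is covered by (5). So (4) and (5) together prove the theorem. ∎

**Remark 6.4.** Some tolerance assumption is necessary in Theorem 1.2. For $m\ge5$, let each record be $\theta+\xi$ with probability $5/m$, and blank otherwise. Returning any non-blank record among $m$ samples has error at most $\sqrt d$ with probability $0.99$. Lemma 6.3, with $g_b$ the indicator that record $b$ is not blank, shows that private estimation to error $O(\sqrt d)$ needs $\Omega(m\sqrt d/\varepsilon)$ samples.
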